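# THE DEFECT OF THE DUALITY BETWEEN OBJECTS AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KOJIMA (1971) showed that the objects and the constraints of a vector maximum problem can be exchanged if every solution of $f(x)\geqq y$ is a limit of solutions of $f(x)>y$. We count the solutions which are not such limits. Let $f$ be any function from any subset of $R^n$ into $R^p$, where $p\ge2$, and let $d\ge p-1$. After almost every polynomial perturbation of degree at most $d$, there are at most $p$ such points, for all $y$ at once. For continuous data the duality then holds up to at most $p$ points, whatever the constraints are. The degree $p-1$ is the least possible: for $p\ge3$ there is a continuous $f$ on a cube such that every small perturbation of degree at most $p-2$ leaves infinitely many such points for some $y$. For $d\ge p-1$ and $k\ge p$, the perturbations leaving at least $k$ such points for some $y$ have Hausdorff codimension at least $\min\{k,d+1\}-p$, and this bound is attained.

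## 1. The Defect of a Vector Maximum Problem

For vectors, $y\geqq\bar y$ means $y_i\ge\bar y_i$ for all $i$, and $y>\bar y$ means $y_i>\bar y_i$ for all $i$. We put $\mathbf 1=(1,\dots,1)$. The symbol $|\cdot|$ denotes the Euclidean norm, and $\|\cdot\|$ denotes the largest absolute value of a component of a vector or of a coefficient of a polynomial.

Let $M$ be a nonempty subset of $R^n$ and let $f:M\to R^p$. A point $\hat x$ of a set $X\subset M$ is a *w-solution* of the problem of maximizing $f$ on $X$ if no $x\in X$ has $f(x)>f(\hat x)$. Following KOJIMA (1971), we write $X[f\geqq y]$ and $X[f>y]$ for the subsets of $M$ defined by these inequalities, and $CL$ for the closure in $M$.

**Definition 1-1:** The *defect* of $f$ at the level $y\in R^p$ is the set
$$D(f,y)=X[f\geqq y]\setminus CL[X[f>y]].$$
The *active set* of $x\in D(f,y)$ is the nonempty set $I(x)=\{i;\ f_i(x)=y_i\}$.

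Kojima's duality between objects and constraints rests on his Assumption 7-1d. For continuous $f$ it says that the defect at the level $f(\hat x)$ is empty. We shall see in Section 7 that the defect is exactly the obstruction to the duality. It cannot be perturbed away, since every w-solution on $M$ lies in the defect at its own level. Nor would a statement about almost all levels suffice, since the level is produced by the problem itself. This leads to the following question.

**Basic Question:** How large is the defect of a typical problem at its worst level, and which perturbations are needed to make a problem typical?

For $d\ge1$, let $\mathcal P_d$ be the space of polynomial maps $R^n\to R^p$ of degree at most $d$, and let $\nu$ be its dimension. We identify $R^p$ with the constant maps. "Almost every" refers to Lebesgue measure, and the *codimension* of a subset of $\mathcal P_d$ is $\nu$ minus its Hausdorff dimension. For $k=1,2,\dots,\infty$ put
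$$E_k=\{a\in\mathcal P_d;\ D(f+a,y)\text{ has at least }k\text{ points for some }y\}.$$
For $p\ge2$ the answer falls into three cases. The upper bounds hold for arbitrary $M$ and $f$, and the examples have $M$ closed and $f$ continuous.

| degree | answer |
|---|---|
| $d\le p-2$ | $E_\infty$ can contain a neighborhood of $0$ |
| $d=p-1$ | $E_{p+1}$ has measure zero, although $E_\infty$ can have codimension $0$ |
| $d\ge p$ | the least possible codimension of $E_k$ is $\min\{k,d+1\}-p$ for $k\ge p$ |

For $d\ge p-1$ we also determine which families of active sets cannot be perturbed away.

The closest earlier results assume some structure of the data.

- Almost every linear projection of a convex body is one-to-one over the boundary of its image (EWALD, LARMAN and ROGERS 1970; ZALGALLER 1972).
- For smooth maps, almost every linear perturbation puts the multiple points in general position (MATHER 1973; ICHIKI 2018).
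- For semialgebraic problems there are generic finiteness theorems (DRUSVYATSKIY, IOFFE and LEWIS 2016).
- For finite-dimensional convex families of Lagrangians, BERNARD and CONTRERAS (2008) and BERNARD (2010) bound the dimension of the set of minimizing measures for all members at once. They perturb in an infinite-dimensional space of potentials.

For arbitrary data, KLEMENC and SCAGLIOTTI (2026) show that almost every weighted sum selects at most one objective vector. They note that their method does not directly apply to the minimum component (Chebyshev) problems, which we treat for every weight in Section 6.

## 2. Problems with Arbitrary Objective Functions

Nothing is assumed about $M$ and $f$ in this section. Since $D(f+a,y)=D(f+c,0)$ for $c=a-y$, we absorb the level into the perturbation.

A ball is called rational if its center and radius are rational. Let $1\le r\le k$, and let $B_1,\dots,B_k$ be rational open balls. Suppose that there are real polynomials $\ell_1,\dots,\ell_r$ of degree at most $d$ with
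$$|\ell_l(x)-\delta_{jl}|\le \frac1{2r}\qquad(x\in B_j;\ j,l\le r),\tag{1}$$
where $\delta_{jl}$ is the Kronecker symbol. Define
$$V_j(c)=\sup_{x\in M\cap B_j}\ \min_i\,\{f_i(x)+c_i(x)\},\qquad Z=\{c\in\mathcal P_d;\ V_1(c)=\dots=V_k(c)=0\}.$$
We call $Z$ a *set of type $(k,r)$*. There are only countably many such sets.

**Lemma 2-1:** If $x^1,\dots,x^k$ are distinct points of $D(f+c,0)$ and $1\le r\le\min\{k,d+1\}$, then $c$ lies in a set of type $(k,r)$ with $x^j\in B_j$ for all $j$.

*Proof.* Take a linear form $\lambda$ on $R^n$ which separates the points. Lagrange interpolation in the variable $\lambda(x)$ gives polynomials of degree $r-1$ with $\ell_l(x^j)=\delta_{jl}$ for $j,l\le r$. Choose rational balls $B_j\ni x^j$ so small that (1) holds and that they miss $X[f+c>0]$. Then $V_j(c)=0$ for all $j$. Q.E.D.

**Lemma 2-2:** A set $Z$ of type $(k,r)$ has the form $\psi(E)$, where $E\subset R^{\nu-r}$ is closed and $\psi:R^{\nu-r}\to\mathcal P_d$ is Lipschitz.

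*Proof.* We may assume $Z\ne\emptyset$. As the balls are bounded, each $V_j$ is then finite and Lipschitz on $\mathcal P_d$. For $s\in R^r$ put $\ell_s=(\sum_l s_l\ell_l)\mathbf 1$. By (1),
$$|V_j(c+\ell_s)-V_j(c)-s_j|\le\|s\|/2\qquad(j\le r),$$
and therefore
$$\max_{j\le r}|V_j(c+\ell_s)-V_j(c)|\ge\|s\|/2 .$$
So the maps $\ell_s$ form an $r$-dimensional subspace. Let $H$ be a complement of it. If $h,h'\in H$, and both $h+\ell_s$ and $h'+\ell_{s'}$ lie in $Z$, then
$$\tfrac12\|s-s'\|\le\max_{j\le r}|V_j(h+\ell_{s'})-V_j(h'+\ell_{s'})|\le \text{const}\cdot\|h-h'\|.$$
Thus the closed set $Z$ is the graph of a Lipschitz function on a closed subset of $H$. This function has a Lipschitz extension to $H$. Q.E.D.

**Theorem 2-1:** For $k=1,2,\dots,\infty$, the codimension of $E_k$ is at least $\min\{k,d+1\}-p$.

*Proof.* Put $r=\min\{k,d+1\}$. By Lemma 2-1, $E_k$ is covered by the sets $Z+R^p$ with $Z$ of type $(r,r)$. By Lemma 2-2, each of them is a Lipschitz image of a subset of $R^{\nu-r+p}$. Q.E.D.

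This way of counting, in which a rectifiable set is projected along the parameters, follows BERNARD (2010). It shows that $E_{p+1}$ is a null set when $d\ge p$, but it gives nothing when $d=p-1$. For that case we use a tangent cone in the space of perturbations.

As in KOJIMA (1971), the sequential tangent cone $STC[c;Z]$ consists of all limits of $\mu^l(c^l-c)$, where $c^l\in Z$, $c^l\to c$ and $\mu^l>0$. Let $\pi:\mathcal P_d\to\mathcal P_d/R^p$ be the quotient map.

**Lemma 2-3:** For every set $Z$ of type $(k,p)$ there is a null set $\mathcal N\subset\mathcal P_d/R^p$ with the following property. If $c\in Z$ and $\pi c\notin\mathcal N$, then $STC[c;Z]$ contains a linear subspace $L$ with $\mathcal P_d=L\oplus R^p$.

*Proof.* Write $Z=\psi(E)$ as in Lemma 2-2. The Lipschitz map $\pi\psi$ acts between spaces of the same dimension $\nu-p$. Call $h\in E$ good if it is a density point of $E$, $\psi$ is differentiable at $h$, and $\pi\psi'(h)$ is invertible. The points violating one of the first two conditions form a null set by the theorems of Lebesgue and Rademacher, so their image under $\pi\psi$ is null. The points with a singular derivative have a null image by the area formula (FEDERER 1969). Let $\mathcal N$ be the union of these images.

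If $c=\psi(h)$ with $h\in E$ and $\pi c\notin\mathcal N$, then $h$ is good. The range $L$ of $\psi'(h)$ is then a complement of $R^p$. For every $v$, density gives points $h^l\in E$ with $l(h^l-h)\to v$. Hence $l(\psi(h^l)-c)\to\psi'(h)v$, and $L\subset STC[c;Z]$. Q.E.D.

We can now prove the main upper bound. A family of sets *has distinct representatives* if one can choose an element from each set, all the chosen elements being different.

**Theorem 2-2:** Let $d\ge\max\{1,p-1\}$. For almost every $a\in\mathcal P_d$ the following hold for every $y\in R^p$:

(i) $D(f+a,y)$ has at most $p$ points;

(ii) the active sets of these points have distinct representatives.

*Proof.* (i) Let $\pi a$ lie outside the null sets given by Lemma 2-3 for all sets of type $(p+1,p)$. Suppose that $c=a-y$ and that $D(f+c,0)$ contains distinct points $x^1,\dots,x^{p+1}$. Take $Z\ni c$ of type $(p+1,p)$ from Lemma 2-1, and take $L$ from Lemma 2-3.

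Fix $j$. We have $f(x^j)+c(x^j)\geqq0$, whereas $f(x^j)+c'(x^j)>0$ is impossible for $c'\in Z$, because $V_j(c')=0$. So $c$ is a w-solution of the problem of maximizing the linear objective $c'\mapsto c'(x^j)$ on $Z$. It follows that
$$t(x^j)>0\quad\text{for no }t\in L.\tag{2}$$
Indeed, if $\mu^l(c^l-c)\to t$ and $t(x^j)>0$, then $c^l(x^j)>c(x^j)$ for large $l$. This is a case of Kojima's Theorem 3-1.

Let $\lambda$ be a linear form on $R^n$ separating the $p+1$ points. For $v\in R^p$ the map $x\mapsto\lambda(x)v$ belongs to $\mathcal P_d=L\oplus R^p$. Hence there is a $p\times p$ matrix $A$ such that
$$t_v(x)=\lambda(x)v-Av$$
defines an element of $L$ for every $v$. If $\lambda(x^j)$ were not an eigenvalue of $A$, some $v$ would give $t_v(x^j)=\mathbf 1$, contrary to (2). So $A$ has $p+1$ distinct eigenvalues, which is absurd.

(ii) For a nonempty set $J\subset\{1,\dots,p\}$, let $f_J=(f_i)_{i\in J}$. A *$J$-piece* is a set
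$$\{x\in M\cap B;\ f_i(x)>\rho_i\ (i\notin J)\}$$
with a rational open ball $B$ and rational numbers $\rho_i$. Apply (i) to the restriction of $f_J$ to each nonempty finite union of $J$-pieces. There are countably many such restrictions. By Fubini's theorem, for almost every $a$, all their perturbations by $a_J$ have at most $|J|$ defect points at every level.

Suppose that (ii) fails for such an $a$, and put $c=a-y$. By the theorem of HALL (1935), there are a set $J$ and $|J|+1$ points of $D(f+c,0)$ whose active sets lie in $J$. For each of these points $x$, choose rational numbers with $f_i(x)>\rho_i>-c_i(x)$ for $i\notin J$. Then choose a rational ball around $x$ which misses $X[f+c>0]$ and on which $\rho_i>-c_i$ for $i\notin J$.

On the union of the resulting $J$-pieces we have $f_i+c_i>0$ for $i\notin J$, so $f_J+c_J>0$ holds nowhere on it. All $|J|+1$ points are therefore defect points of this restriction of $f_J+c_J$ at the level $0$. This is a contradiction. Q.E.D.

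## 3. A Family of Polynomial Curves

This section prepares the examples. We construct a large family of polynomial curves in $R^p$ whose values are pairwise incomparable at each of infinitely many times. Digit sets with small projections along several rational slopes and a large projection along another slope are familiar from the arithmetic Kakeya problem (KATZ and TAO 1999; TAO 2025), and we borrow this idea.

Let $p\ge2$ and $d\ge1$. Let $\mathcal V$ be the space of $R^p$-valued polynomials of degree at most $d$ in one variable. Put
$$\theta=2^{1/(d+1)},\qquad w(\tau)=(\tau+\theta)^d,\qquad W=\{wv;\ v\in R^p\}\subset\mathcal V.$$
Distances in $\mathcal V$ refer to $\|\cdot\|$. The positive constants $\gamma$, $C$, $\kappa$ and those in $O(\cdot)$ depend only on $d$ and $p$. The first lemma is a standard argument in the geometry of numbers (see CASSELS 1959).

**Lemma 3-1:**

(i) If $z\in\mathcal V$ is nonzero and has integer coefficients, then $\operatorname{dist}(z,W)\ge\gamma\|z\|^{-1/d}$.

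(ii) For $P\in\mathcal V$ and $b\ge1$ there is a $Q\in\mathcal V$ with even integer coefficients such that $\operatorname{dist}(P-Q,W)\le1/b$ and $\|Q\|\le\|P\|+Cb^d$.

*Proof.* It suffices to treat scalar polynomials, with $W$ the line spanned by $w$.

(i) The coefficients $w_0,\dots,w_d$ of $w$ form a basis of the field $\mathbb Q(\theta)$, which has degree $d+1$. Let $w_0^*,\dots,w_d^*$ be the dual basis for the trace form, and put $\alpha=\sum z_iw_i^*$. Then
$$z=\sum_\sigma\sigma(\alpha)\sigma(w),$$
where $\sigma$ runs over the $d+1$ complex embeddings of the field. The $\sigma(w)$ form a basis of the complex polynomials of degree at most $d$. Hence $|\alpha|=O(\|z\|)$, and $|\sigma(\alpha)|=O(\operatorname{dist}(z,W))$ for the $d$ embeddings other than the identity. As $\alpha$ is nonzero and has bounded denominator, $\prod_\sigma|\sigma(\alpha)|$ is bounded away from zero. This gives (i).

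(ii) The symmetric convex body
$$\Omega_b=\{sw+S;\ |s|\le b^d,\ \|S\|\le1/b\}$$
has volume bounded away from zero. If a nonzero integer polynomial $z$ lies in $t\Omega_b$, then $\gamma^d\le\|z\|\operatorname{dist}(z,W)^d=O(t^{d+1})$. So the first successive minimum of $\Omega_b$ is also bounded away from zero.

By Minkowski's second theorem, the volume times the product of the $d+1$ successive minima is at most $2^{d+1}$. Hence the last minimum is bounded above. Consequently there is a constant $C_0\ge1$ such that the translates of $C_0\Omega_b$ by even integer polynomials cover the space, for every $b\ge1$. Replacing $b$ by $C_0b$ gives (ii). Q.E.D.

Let $N\ge2$ and $K\ge1$ be integers with
$$K^p\le\kappa N^{p-1},\tag{3}$$
where $\kappa$ is a small constant. Let $\mathcal Q$ be the set of $Q\in\mathcal V$ with even integer coefficients and $\|Q\|\le K$. Fix $m\ge1$ and any map $\{0,1\}^m\to\mathcal Q$, which we call the *coding*.

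Divide a sequence $\omega=(\omega_1,\omega_2,\dots)$ of zeros and ones into blocks of length $m$, and let $Q_j(\omega)$ be the image of its $j$-th block under the coding. With $\omega_0=0$ and $\mathbf e=(1,0,\dots,0)$, define
$$P_\omega=\sum_{j\ge1}N^{-j}\bigl(Q_j(\omega)+\omega_{j-1}\mathbf e\bigr)\in\mathcal V.$$
The terms $\omega_{j-1}\mathbf e$ serve to record $\omega$ in the parities of the digits.

**Lemma 3-2:** If $\kappa$ is small enough, there is an invertible $p\times p$ matrix $G$ such that $G(P_{\omega'}(\tau)-P_\omega(\tau))$ has a negative component whenever $\omega\ne\omega'$ and $\tau\in\{0,N^{-1},N^{-2},\dots\}$.

*Proof.* For such $\tau$, collecting equal powers of $N$ gives
$$P_{\omega'}(\tau)-P_\omega(\tau)=\sum_{l\ge1}N^{-l}z_l,$$
where the $z_l$ are integer vectors with $\|z_l\|\le K'=2(d+1)K+1$. The first component of $z_l$ has the parity of $\omega'_{l-1}-\omega_{l-1}$, so some $z_l$ is nonzero.

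Take the first such $l$. Then $N^l$ times the difference lies within $\|\cdot\|$-distance $\rho=K'/(N-1)$ of $z_l$. It therefore lies in the union $U$ of the closed cubes of radius $\rho$ around the integer vectors $z$ with $0<\|z\|\le K'$.

By (3), $\rho\le1/2$ for small $\kappa$. There are $O(s^{p-1})$ integer vectors with $\|z\|=s$. Hence the radial projection of $U$ to the unit sphere has area
$$\sum_{s=1}^{K'}O\bigl(s^{p-1}(\rho/s)^{p-1}\bigr)=O(K^p/N^{p-1})=O(\kappa).$$
For small $\kappa$, this compact set misses a nonempty open subset of the sphere. So some closed convex cone generated by $p$ linearly independent vectors misses $U$. Let $G$ map this cone onto the nonnegative orthant. Q.E.D.

We next change the variable so that $W$ becomes the space of constants. The formula
$$(\Phi P)(t)=t^d\,G\,P(1/t-\theta)$$
defines a linear automorphism of $\mathcal V$, and $\Phi(wv)=Gv$. Put
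$$F_\omega=\Phi P_\omega,\qquad T=\{1/(\tau+\theta);\ \tau=0,N^{-1},N^{-2},\dots\}.$$
The set $T$ is a countably infinite compact subset of $(0,1)$. By Lemma 3-2 and compactness, there are numbers $\mu_k>0$ such that
$$\min_i\,(F_{\omega'}(t)-F_\omega(t))_i\le-\mu_k\qquad(t\in T,\ \omega_k\ne\omega'_k).\tag{4}$$

The following lemma turns all the curves into one objective function. We identify $R$ with the first coordinate axis of $R^n$. Lipschitz constants are taken with $|\cdot|$ in $R^n$ and $\|\cdot\|$ in $R^p$.

**Lemma 3-3:** Let $M=[-1,1]^n$, and let positive numbers $\Lambda,\delta_1,\delta_2,\dots$ be given. There are a continuous $f:M\to R^p$ and numbers $0<\varepsilon_k\le\delta_k$, with $\varepsilon_{k+1}\le\varepsilon_k/4$ and $\sum\varepsilon_k<1-1/\theta$, which have the following property.

Put $s(\omega)=\sum_k\varepsilon_k\omega_k$. Suppose that $a\in\mathcal P_d$ has Lipschitz constant less than $\Lambda$ on $M$, and that for some $\omega$ and $y$
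$$F_\omega(t)+a(t+s(\omega))=y\quad\text{for all }t.\tag{5}$$
Then $X[f+a\geqq y]=T+s(\omega)$, and $f+a=y$ on this set. In particular $a\in E_\infty$.

*Proof.* Choose the $\varepsilon_k$ with the stated inequalities and with $2\Lambda\varepsilon_k\le\mu_k$. If $\omega$ and $\omega'$ first differ at the place $k$, then
$$0<|s(\omega)-s(\omega')|\le2\varepsilon_k.$$
For each $k$, the set of all differences $s(\omega)-s(\omega')$ is covered by $3^k$ intervals of length at most $4^{1-k}$, so it is a null set. Since $T$ is countable, we can multiply all $\varepsilon_k$ by one factor in $(0,1)$ so that this set contains no nonzero element of $T-T$.

The map $(t,\omega)\mapsto t+s(\omega)$ is now a homeomorphism onto a compact set $Y\subset(0,1)$. Define a continuous function on $Y$ by
$$f(t+s(\omega))=F_\omega(t).$$

Extend it to a function $\tilde f$ on $R$ as follows. On each bounded complementary interval $(\alpha,\beta)$ of $Y$, give the midpoint the componentwise minimum of $f(\alpha)$ and $f(\beta)$, and interpolate linearly on the two halves. On each unbounded complementary interval, use the value at its endpoint. Then $\tilde f$ is continuous. Put
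$$f(x)=\tilde f(x_1)-\Lambda\operatorname{dist}(x,Y)\mathbf 1\qquad(x\in M),$$
with the Euclidean distance. If $x'$ is a point of $Y$ nearest to $x$, then
$$f(x)\leqq f(x')-\Lambda|x-x'|\mathbf 1.\tag{6}$$

Now assume (5). Clearly $f+a=y$ on $T+s(\omega)$. If $t\in T$ and $\omega'$ first differs from $\omega$ at the place $k$, then
$$(f+a)(t+s(\omega'))-y=F_{\omega'}(t)-F_\omega(t)+a(t+s(\omega'))-a(t+s(\omega)).$$
By (4), some component of this vector is less than $-\mu_k+2\Lambda\varepsilon_k\le0$. This proves the assertion on $Y$, and shows that $f+a>y$ holds nowhere on $Y$.

For $x\in M\setminus Y$, (6) gives $(f+a)(x)<(f+a)(x')$. Hence $(f+a)(x)\geqq y$ is impossible. Q.E.D.

## 4. Problems with Infinite Defect

We first show that the degree in Theorem 2-2 cannot be lowered.

**Theorem 4-1:** Let $1\le d\le p-2$ and $M=[-1,1]^n$. There is a continuous $f:M\to R^p$ with the following property. For every sufficiently small $a\in\mathcal P_d$ there is a level $y$ such that $X[f+a\geqq y]$ is an infinite compact subset of the first axis, and $f+a=y$ on it. In particular, $D(f+a,y)$ is infinite.

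*Proof.* For a large integer $b$ put
$$N=b^{d+1},\qquad K=\lceil(C+3)b^d\rceil,$$
with $C$ from Lemma 3-1. Then $K^p/N^{p-1}=O(b^{d+1-p})$. Since $d\le p-2$, (3) holds once $b$ is large. Choose a coding which is onto $\mathcal Q$, and take $f$ from Lemma 3-3 with $\Lambda=1$ and $\delta_k=N^{-k-1}/2$.

For $a\in\mathcal P_d$ and $s\in[0,1]$, let $A(s)\in\mathcal V$ be the image under $\Phi^{-1}$ of the polynomial $t\mapsto-a(t+s)$. If $a$ is small enough, its Lipschitz constant on $M$ is less than $1$, and
$$\|A(0)\|\le1/b,\qquad\|A(s)-A(s')\|\le|s-s'|.$$
To obtain (5), we must find an $\omega$ with $A(s(\omega))-P_\omega\in W$.

We choose $\omega$ block by block. Let $S_j$ be the $j$-th partial sum of the series for $P_\omega$, with $S_0=0$. Let $s_j=\sum_{k\le jm}\varepsilon_k\omega_k$, with $s_{-1}=s_0=0$. We maintain the inequality
$$\operatorname{dist}(A(s_{j-1})-S_j,\,W)\le N^{-j}/b,\tag{7}$$
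which holds for $j=0$.

Suppose that the first $j$ blocks have been chosen and that (7) holds. Then $S_j$, $s_j$ and $\omega_j$ are known. We have $|s_j-s_{j-1}|\le N^{-j-1}$, since this difference is $0$ for $j=0$ and at most $2\varepsilon_j$ for $j\ge1$. Hence
$$P=N^{j+1}(A(s_j)-S_j)-\omega_j\mathbf e$$
lies within distance $N/b+2=b^d+2$ of $W$.

Apply Lemma 3-1 (ii) to an element of $P+W$ of norm at most $b^d+2$. This gives a $Q\in\mathcal Q$ with $\operatorname{dist}(P-Q,W)\le1/b$. Choose the next block so that $Q_{j+1}(\omega)=Q$. Then (7) holds for $j+1$.

Letting $j\to\infty$, we get $A(s(\omega))-P_\omega\in W$. Applying $\Phi$ gives (5) for some $y$, and Lemma 3-3 completes the proof. Q.E.D.

The same curves show that Theorem 2-1 is exact in the remaining degrees.

**Theorem 4-2:** Let $p\ge2$, $d\ge p-1$ and $p\le k\le\infty$. For every $n$ there are a closed set $M\subset R^n$ and a continuous $f:M\to R^p$ for which $E_k$ has codimension $\min\{k,d+1\}-p$.

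*Proof.* By Theorem 2-1, only the upper bound on the codimension is needed.

Let $k\le d+1$ first. Let $M$ consist of $k$ points $x^1,\dots,x^k$. Put $f_i(x^j)=0$ if $i=\min\{j,p\}$, and $f_i(x^j)=1$ otherwise. Suppose that $a$ is small and satisfies the $k-p$ linear equations
$$a_p(x^p)=\dots=a_p(x^k).$$
Then $D(f+a,y)=M$ at the level given by $y_i=a_i(x^i)$. So $E_k$ has codimension at most $k-p$.

For $k>d+1$ it suffices to make the codimension of $E_\infty$ at most $d+1-p$. Let $N$ be large, and let $K$ be the largest integer satisfying (3). Choose $m$ with $2^m\le|\mathcal Q|<2^{m+1}$, and choose a one-to-one coding. Then
$$\frac{m\log2}{\log N}\longrightarrow(d+1)(p-1)\qquad(N\to\infty).\tag{8}$$

Suppose that $\omega$ and $\omega'$ first differ in the $j$-th block. Then
$$P_\omega-P_{\omega'}=N^{-j}(z+\zeta),$$
where $z=Q_j(\omega)-Q_j(\omega')\ne0$ and $\|\zeta\|=O(K/N)$. By Lemma 3-1 (i), $\operatorname{dist}(z,W)\ge\gamma(2K)^{-1/d}$. Since $d\ge p-1$, (3) gives
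$$K^{1+1/d}\le K^{p/(p-1)}\le\kappa^{1/(p-1)}N.$$
So $\|\zeta\|\le\frac12\operatorname{dist}(z,W)$, provided that $\kappa$ was chosen small enough. Applying $\Phi$, we find a $c_1>0$, independent of $j,\omega,\omega'$, with
$$\operatorname{dist}(F_\omega-F_{\omega'},R^p)\ge c_1N^{-j}.\tag{9}$$

The $F_\omega$ form a bounded set. Choose $\Lambda$ so that all the maps $x\mapsto F_\omega(x_1-s)$ with $s\in[0,1]$ have Lipschitz constant at most $\Lambda-1$ on the cube. Apply Lemma 3-3 with this $\Lambda$ and with $\delta_j=\eta N^{-j}$, where $\eta>0$ is small. Put
$$a_\omega(x)=-F_\omega(x_1-s(\omega)).$$
Then (5) holds with $y=0$. Hence $a_\omega\in E_\infty$, and this remains true after adding any constant and any small polynomial vanishing on the first axis.

Translations by $s\in[0,1]$ act on $\mathcal V/R^p$ with uniformly bounded inverses, and they depend on $s$ in a Lipschitz manner. If $\omega$ and $\omega'$ first differ in the $j$-th block, then $|s(\omega)-s(\omega')|\le2\eta N^{-j}$. For small $\eta$, (9) therefore gives
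$$\operatorname{dist}(a_\omega-a_{\omega'},R^p)\ge c_2N^{-j}$$
with $c_2>0$ independent of $j,\omega,\omega'$.

Give two such sequences the distance $N^{-j}$. The space of sequences then has Hausdorff dimension $m\log2/\log N$, and it is a Lipschitz image of the set of classes of the $a_\omega$ in $\mathcal V/R^p$. Since $\mathcal V/R^p$ has dimension $pd$, the codimension of $E_\infty$ is at most
$$pd-\frac{m\log2}{\log N}.$$
By (8), this tends to $d+1-p$.

Finally, place the examples for all large $N$ on translated cubes at mutual distances at least $1$, and let $M$ be their union. The defect is a local notion, and translation is a linear automorphism of $\mathcal P_d$. So the set $E_\infty$ of the union contains an isomorphic image of that of each example. Its codimension is at most $d+1-p$. Q.E.D.

The functions constructed here are merely continuous. We make no claim about the least degree for smoother classes of data.

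## 5. Stable Patterns of Active Sets

This section gives the converse of Theorem 2-2 (ii). It shows in particular that the number $p$ cannot be reduced by polynomial perturbations of any degree.

**Theorem 5-1:** Let $I_1,\dots,I_k$ be subsets of $\{1,\dots,p\}$ which have distinct representatives. There are a compact set $M\subset R^{p+1}$ and a linear $f$ with the following property. If $h:M\to R^p$ has sufficiently small supremum norm and Lipschitz constant, then for some $y$ the set $X[f+h\geqq y]$ equals $D(f+h,y)$ and consists of $k$ points, with active sets $I_1,\dots,I_k$.

*Proof.* Let $u^j\in R^p$ be $1$ at the representative of $I_j$, small and positive on the rest of $I_j$, and $0$ elsewhere. These vectors are linearly independent. Let $M$ be the union of the sets
$$M_j=\{(x,j);\ x\in R^p,\ \langle u^j,x\rangle=0,\ |x_i|\le1\ (i\in I_j),\ x_i=1\ (i\notin I_j)\},$$
and put $f(x,j)=x$.

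Consider the linear system
$$x^j_i-y_i=r^j_i\quad(i\in I_j),\qquad\langle u^j,x^j\rangle=0\qquad(j=1,\dots,k).$$
Its unknowns are $y$ and the $x^j_i$ with $i\in I_j$. It reduces to the equations $\langle u^j,y\rangle=-\langle u^j,r^j\rangle$, so it has a solution depending linearly on $r$. For small $h$, Brouwer's theorem therefore gives a small $y$ and points $(x^j,j)\in M_j$ with
$$x^j_i+h_i(x^j,j)=y_i\qquad(i\in I_j).$$
For $i\notin I_j$ the left side is close to $1$, and so exceeds $y_i$.

Let $(x,j)\in X[f+h\geqq y]$, and put $\Delta=x-x^j$. If $\varepsilon$ is the Lipschitz constant of $h$, then $\Delta_i\ge-\varepsilon|\Delta|$ on $I_j$. Also $\Delta_i=0$ off $I_j$, and $\langle u^j,\Delta\rangle=0$. Hence $|\Delta|\le\text{const}\cdot\varepsilon|\Delta|$, which forces $\Delta=0$ for small $\varepsilon$. So the $k$ points exhaust $X[f+h\geqq y]$, and $X[f+h>y]$ is empty. Q.E.D.

## 6. Solutions of Minimum Component Maximum Problems

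For $f>0$, Kojima's Theorem 2-1 obtains all w-solutions by solving the following problem for all weights $u\geqq0$ with $\sum u_i=1$.

**Problem 6-1:** Maximize $\min_{i\in I}u_if_i(x)$ over $x\in M$, where $I=\{i;\ u_i>0\}$.

We can bound the number of solutions for all weights at once.

**Theorem 6-1:** Let $M$ and $f$ be arbitrary, and let $d\ge\max\{1,p-1\}$. For almost every $a\in\mathcal P_d$ and every $u$, Problem 6-1 for $f+a$ has at most $|I|$ solutions. Moreover, each solution can be assigned its own index at which the minimum is attained.

*Proof.* Apply Theorem 2-2 to $f_I$ for every nonempty $I$, and use Fubini's theorem. If the problem attains its maximum value $\hat t$, put $y_i=\hat t/u_i$ for $i\in I$. The solutions form the set $X[f_I+a_I\geqq y]$, while $X[f_I+a_I>y]$ is empty. So they form the defect of $f_I+a_I$ at $y$. Q.E.D.

Both the number and the degree are the best possible. To see this, add a constant to the examples of Theorems 5-1 and 4-1 so that the level $y$ is positive, and take $u_i$ proportional to $1/y_i$. The solutions are then the points of $X[f+a\geqq y]$. The first example, with $I_j=\{j\}$ for $j=1,\dots,p$, gives $p$ solutions after every small perturbation. The second gives infinitely many after every small perturbation of degree at most $p-2$, when $p\ge3$.

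## 7. Duality without the Closure Assumption

Let $f:M\to R^p$ and $g:M\to R^q$ be continuous. The pair of problems in Section 7 of KOJIMA (1971) is the following.

**Primal Problem:** Maximize $f$ on $X[g\leqq z^*]$.

**Dual Problem:** Minimize $g$ on $X[f\geqq y^*]$.

Let $\hat x$ be a w-solution of the Primal Problem, and put $y^*=f(\hat x)$. We call $x\in M$ a *rival* of $\hat x$ if
$$f(x)\geqq f(\hat x)\quad\text{and}\quad g(x)<g(\hat x).$$
Thus $\hat x$ is a w-solution of the Dual Problem exactly when it has no rival. Part (i) of the next lemma is the argument of Kojima's Theorem 7-2, and part (ii) shows that this argument loses nothing.

**Lemma 7-1:**

(i) Every rival of $\hat x$ lies in $D(f,f(\hat x))$.

(ii) For any $\hat x\in M$ there is a continuous $g:M\to R$ such that $\hat x$ is a w-solution of the Primal Problem for $z^*=g(\hat x)$, and its rivals are exactly the points of $D(f,f(\hat x))\setminus\{\hat x\}$.

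*Proof.* Put $y=f(\hat x)$.

(i) A rival has a neighborhood in $M$ on which $g<z^*$. This neighborhood is feasible, so it misses $X[f>y]$.

(ii) Take
$$g(x)=\max\{0,\min_i(f_i(x)-y_i)\}-\operatorname{dist}\bigl(x,\{\hat x\}\cup X[f>y]\bigr).$$
This function vanishes at $\hat x$ and is positive on $X[f>y]$. On $X[f\geqq y]$ it is negative exactly at the points of $D(f,y)\setminus\{\hat x\}$. Q.E.D.

**Theorem 7-1:** Let $f$ be continuous and let $d\ge\max\{1,p-1\}$. For almost every $a\in\mathcal P_d$ the following holds for every $q$, every continuous $g:M\to R^q$ and every $z^*$. Each w-solution of the Primal Problem for $f+a$ has at most $p$ rivals. It therefore becomes a w-solution of the Dual Problem when at most $p$ points are removed from $M$.

The number $p$ cannot be lowered for any $d$. For $1\le d\le p-2$, the number of rivals can be infinite after every small perturbation, even with $g(x)=x_1$.

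*Proof.* The first assertion follows from Theorem 2-2 and Lemma 7-1 (i).

For the number $p$, let $M\subset R^p$ consist of the closed ball $B$ of radius $1/2$ around $0$ and $p$ further points $x^1,\dots,x^p$. Put $f(x)=x$ on $B$ and $f_i(x^j)=1-\delta_{ij}$. For small $a$ put $y_j=a_j(x^j)$. Then every $x^j$ lies in $D(f+a,y)$. Brouwer's theorem gives an $\hat x\in B$ with $\hat x+a(\hat x)=y$, and Lemma 7-1 (ii) gives a $g$ for which $\hat x$ has at least $p$ rivals.

For the degree, take $f$ and $y$ from Theorem 4-1. Let $\hat x$ be the largest point of $X[f+a\geqq y]$ on the first axis, and put $z^*=\hat x_1$. Then $\hat x$ is a w-solution of the Primal Problem, and all the other points of this infinite set are its rivals. Q.E.D.

Note that the constraints are not perturbed in Theorem 7-1, and that the bound does not depend on their number. Exchanging $f$ and $-g$ gives the passage from the Dual Problem to the Primal Problem, with at most $q$ exceptional points after almost every perturbation of $g$ of degree at most $\max\{1,q-1\}$.

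We close by perturbing both sides together. Kojima's Corollary 7-1 assumes that a certain set is closed and bounded, and his Figure 7-1 shows that the assumption cannot simply be omitted. For almost every problem that set is finite.

**Corollary 7-1:** Let $d\ge p+q-1$. After almost every polynomial perturbation of $(f,g)$ of degree at most $d$, the set
$$X[g\leqq z^*]\cap X[f\geqq f(\tilde x)]$$
has at most $p+q$ points, for every $z^*$ and every w-solution $\tilde x$ of the Primal Problem. In particular, a program with one objective and $q$ constraints then has at most $q+1$ optimal solutions for every right-hand side. For $p+q\ge3$, both statements can fail after every small perturbation of degree at most $p+q-2$.

*Proof.* No point satisfies $(f,-g)>(f(\tilde x),-z^*)$. So the set in question is the defect of $(f,-g)$ at this level, and Theorem 2-2 applies.

For the last assertion, apply Theorem 4-1 with $p+q$ functions. Call them $(f,-g)$, and write the level as $(y,-z^*)$. Every feasible point with $f\geqq y$ then has $f=y$. There are infinitely many such points, and each is a w-solution of the Primal Problem. Q.E.D.
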